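\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
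\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bs}{\bar s}

\title{\textbf{A Scaling Law for Head Diversity\\ in Multi-Head Attention:\\[0.3em]
Exact Recall, Decorrelation, and Optimal Architecture}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise a multi-head attention layer can remove through
the diversity of its heads alone. If an average of heads returns a stored
label whenever the query equals a stored input, then every head is a
one-nearest-neighbor rule in its own metric. No single head is then
consistent, and all denoising must come from decorrelation.

Consider $H$ such heads of dimension $r$, with key matrices of condition
number at most $\kappa$, reading $n$ noisy examples of an $s$-H\"older
function, $s\le1$. For data of integer intrinsic dimension $d\ge2$ and
$r>d$, we prove that the optimal worst-case risk is
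\[
 \frac1H+\kappa^{-\lfloor d/2\rfloor}+n^{-2s/(2s+d)}
\]
up to logarithmic factors. For $r\le d$ it is of constant order. We obtain
the corresponding law for every real $d>1$, where new exponents appear.
The upper bound uses random heads, needs no manifold structure, and is free
of the ambient dimension. The lower bound holds for every layer, including
layers optimized with knowledge of the input distribution.

The law has three consequences. Decorrelation is not determined by the
principal angles between key subspaces: with the subspaces fixed, changing
the singular values moves the risk from constant to minimax. Diversity can
deliver the minimax rate if and only if $d>2$. In that case a fixed width
budget is optimally spent on as many heads as possible of dimension
$\lfloor d+s\rfloor+1$, whatever the context length.
\end{abstract}

%% ==========================================================
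\section{Introduction}
%% ==========================================================

\subsection{Background and Motivation}

An attention head is a Nadaraya-Watson (NW) smoother, so a multi-head layer
\citep{vaswani} is an ensemble of smoothers. \citet{fokoue} proposes to
understand this ensemble as one understands a Random Forest
\citep{breiman}: heads help because their errors are decorrelated. That
paper measures diversity by the principal angles between key subspaces and
asks how a width budget should be split between the number of heads and
their dimension. Its broadest claim is that diversity among otherwise
identical units produces statistical optimality.

To test this claim one needs a setting in which one head is not enough. A
single smoother with a tuned bandwidth already attains the optimal rate for
Lipschitz functions. It does so by blurring neighboring tokens together,
and so gives up another basic function of attention, the exact retrieval of
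a stored value. We study layers that must do both jobs.
Proposition~\ref{prop:recall} shows that exact recall forces each head to
copy the label of a nearest neighbor. The ensemble must then find all of
its variance reduction in disagreement among heads. Each head sees the
whole context, so disagreement cannot come from subsampling.

Two requirements now conflict. To average out noise, heads must select
different tokens. To avoid bias, they must all select tokens near the
query. We determine the best possible compromise as a function of the
context length, the number of heads, the head dimension and the
conditioning of the key matrices.

\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{The Ensemble Bias Theorem (Theorem~\ref{thm:bias}):}
A head of dimension $r$ sometimes confuses distant tokens with near ones.
On data of intrinsic dimension $d<r$, the effect on a random ensemble is to
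replace the smoothness $s$ by $\min\{s,r-d\}$.

\item \textbf{The Decorrelation Theorem (Theorem~\ref{thm:decor}):}
If each head stretches $j<d/2$ random directions by a factor $\kappa$, the
noise covariance between two heads is of order $\kappa^{-j}$ in long
contexts. The key subspaces do not depend on $\kappa$.

\item \textbf{The Limits of Diversity (Theorem~\ref{thm:lower}):}
We construct one input distribution on which no choice of key matrices and
aggregation weights improves on random heads by more than a polylogarithmic
factor.

\item \textbf{The Scaling Law (Theorem~\ref{thm:law}):}
These results combine into our main theorem, a two-sided formula for the
optimal risk in all four parameters $(n,H,r,\kappa)$. For $d>2$, $r\ne d+s$
and large enough $\kappa$, it is sharp up to constants.
Corollary~\ref{cor:arch} solves the head-dimension allocation problem.
\end{enumerate}

\subsection{Relation to Prior Work}

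The ensemble formulation and the questions are those of \citet{fokoue},
whose analysis concerns heads of positive bandwidth. We use none of its
results. \citet{kim}, \citet{shen} and \citet{ching} prove optimal or
nearly optimal in-context rates by constructing Transformers that emulate
classical smoothers. \citet{amsel} show that many low-rank heads are needed
to approximate one full-rank nearest-neighbor head. We ask a different
question, namely how far an ensemble of such heads can improve on each of
its members statistically.

Bagging makes the nearest-neighbor rule rate-optimal \citep{biau}, but
subsampling destroys exact recall. Without subsampling, fully grown
nonadaptive axis-aligned forests cannot beat the rate $(\log n)^{-(d-1)}$
\citep{linjeon}, and \citet{arnould} prove a logarithmic rate for
interpolating median forests. \citet{wangscott} construct a consistent
interpolating infinite ensemble. \citet{cannings} study ensembles of
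classifiers on random projections.

Kernels with a singularity $|x|^{-a}$, $a<d/2$, interpolate and attain
minimax rates \citep{brt,bhm}. Our ensembles behave like such kernels with
$a$ equal to the number of stretched directions, and the threshold $d/2$
has the same origin in square integrability. Here the kernel cannot be
chosen freely, and the resulting constraints are what the law measures. We
know of no earlier matching bounds for ensembles of nearest-neighbor heads
in terms of their number, rank and conditioning.

Our proofs borrow from geometric measure theory the $L^2$ method of
\citet{cordoba} and the singular value function of \citet{falconer}. The
counting of false neighbors goes back to \citet{sauer}, and the threshold
$r>d$ for almost sure injectivity appears in \citet{baranski}.

%% ==========================================================
\section{Setup: Attention Layers with Exact Recall}
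%% ==========================================================

\subsection{Notation and the Recall Constraint}

The context is $(X_i,Y_i)_{i=1}^n$ in $\RR^p\times\RR$, with $n\ge2$. A head
has a key matrix $W\in\RR^{r\times p}$ and an inverse temperature
$\beta\in(0,\infty]$. The head dimension $r$ is often written $d_k$. At a
query $x$ the head assigns the weights
\begin{equation}\label{eq:head}
 w_i(x)=\frac{\exp(-\beta|W(x-X_i)|^2)}{\sum_{l}\exp(-\beta|W(x-X_l)|^2)} .
\end{equation}
This is the Gaussian NW smoother in the key space, or equivalently
dot-product attention with a key bias. For $\beta=\infty$ the weight is
split equally among the minimizers of $|W(x-X_i)|$, and we call the head
\emph{hard}. A \emph{layer} is a convex combination of heads:
\[
 \hat m(x)=\sum_{i=1}^n\bar w_i(x)Y_i,\qquad
 \bar w_i=\sum_{h=1}^H\alpha_hw_{h,i},\qquad
 \alpha_h\ge0,\quad\sum_h\alpha_h=1 .
\]

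Our results concern layers of hard heads. This class is forced by exact
recall, even if one starts from unrelated query and key matrices and an
arbitrary key bias.

\begin{proposition}[Recall Forces Hard NW Heads]\label{prop:recall}
Let each head apply softmax or hardmax to a score
$x^\top B_hz+g_h(z)$, where $x$ is the query, $z$ is a context input and
$g_h$ is continuous. Let all $\alpha_h>0$. Suppose that for almost every
$(x,z)\in\RR^p\times\RR^p$ and all labels, the layer with context
$(x,y_1),(z,y_2)$ and query $x$ returns $y_1$. Then every head is a hard
head \eqref{eq:head} with $\rank W_h=\rank B_h$. Conversely, a layer of hard
heads satisfies $\hat m(X_i)=Y_i$ for all $i$ whenever each head has
distinct keys $W_hX_1,\dots,W_hX_n$.
\end{proposition}

\begin{proof}
Every head must put weight one on the first token, so it uses hardmax. Drop
the index $h$ and put $\varphi=-g$. By continuity,
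$x^\top Bx+g(x)\ge x^\top Bz+g(z)$ for all $x,z$. Exchanging $x$ and $z$
gives the two inequalities
\[
 x^\top B(z-x)\le\varphi(z)-\varphi(x)\le z^\top B(z-x).
\]
Thus $\varphi$ is convex and differentiable with gradient $B^\top x$. Its
Hessian $B^\top$ is symmetric and positive semidefinite, so $B=2W^\top W$
and $\varphi(z)=|Wz|^2+\varphi(0)$. The score equals $-|W(x-z)|^2$ plus a
function of $x$. The converse is immediate.
\end{proof}

\subsection{The Statistical Model}

\begin{assumption}[Design, signal and noise]\label{ass}
Fix $d>0$, $A\ge1$, $s\in(0,1]$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] The query $X$ and the inputs $X_1,\dots,X_n$ are i.i.d.\ from a
law $\mu$ whose support $S\subset\RR^p$ has diameter at most one, and
\[
 A^{-1}t^d\le\mu(B(x,t))\le At^d\qquad(x\in S,\ 0<t\le1).
\]
We write $\cD(d,A)$ for the class of these laws.
\item[(b)] $Y_i=m(X_i)+\varepsilon_i$, where $|m(x)-m(z)|\le|x-z|^s$ on $S$.
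\item[(c)] The $\varepsilon_i$ are i.i.d., independent of the inputs, with
mean zero and variance $\sigma^2$.
\end{enumerate}
\end{assumption}

Condition (a) is Ahlfors regularity. It covers densities bounded above and
below on cubes and compact manifolds, as well as many fractals. It implies
that every ball of radius $t$ has mass at most $Ct^d$, and that a
$t$-separated subset of $S\cap B(x,\rho)$ has at most $C(\rho/t)^d$ points
when $t\le\rho$. The benchmark is the classical minimax rate
$n^{-2s/(2s+d)}$ \citep{stone,kpotufe}.

Weights are evaluated at $X$ from now on. The risk of a layer is
$\cR(\hat m;\mu)=\sup_m\EE(\hat m(X)-m(X))^2$, the supremum being over the
functions in (b). We have the decomposition
\begin{equation}\label{eq:bvc}
 \EE(\hat m(X)-m(X))^2
 =\EE\Big(\sum_i\bar w_i\,m(X_i)-m(X)\Big)^2
 +\sigma^2\sum_{h,h'}\alpha_h\alpha_{h'}\,\EE\sum_iw_{h,i}w_{h',i}.
\end{equation}

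\begin{definition}[Risk of an Architecture]
For $r\le p$ and $1\le\kappa<\infty$, let $\cL(H,r,\kappa)$ be the set of
layers of $H$ hard heads whose key matrices $W_h\in\RR^{r\times p}$ have
rank $r$ and condition number at most $\kappa$. For $\kappa=\infty$ all
$r\times p$ matrices are allowed. Put
\[
 R^*(n,H,r,\kappa)=\sup_{\mu\in\cD(d,A)}\ \inf_{\hat m\in\cL(H,r,\kappa)}
 \cR(\hat m;\mu).
\]
\end{definition}

The infimum is inside the supremum, so the layer may be trained for $\mu$
and $n$. Only $m$ has to be learned in context.

For $1<d<r$ we use the following notation throughout:
\begin{equation}\label{eq:exponents}
 \bs=\min\{s,\,r-d\},\qquad q=\lceil d/2\rceil-1,\qquad
 \gamma=(d-2q-1)_+\in[0,1],\qquad \ell=\log(en).
\end{equation}
Thus $q$ is the largest integer below $d/2$. Note that $d>q+1$, and that
$q=0$ implies $\gamma>0$. Finally, with the convention $\infty^0=1$, set
\begin{equation}\label{eq:v}
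 v(K)=\max\big\{K^{-1},\ \kappa^{-q(1-\gamma)}K^{-\gamma},\
 \kappa^{-q-\gamma}\big\},\qquad K\ge1 .
\end{equation}
Up to logarithms, $v(K)$ will turn out to be the least variance available
to heads that choose among roughly the $K$ tokens closest to the query.

%% ==========================================================
\section{The Bias of an Ensemble of Random Heads}\label{sec:bias}
%% ==========================================================

In this section and the next, $1<d<r\le p$, $s\le d/2$, and
$\mu\in\cD(d,A)$ is arbitrary. The constants $c,C>0$ depend only on
$(d,s,r,A,\sigma)$. A \emph{dyadic} number is an integer power of two.

\subsection{The Ensemble Structure}

\begin{definition}[Random Heads with a Given Spectrum]\label{def:random}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ with
$\lambda_1\ge\dots\ge\lambda_r=1$ and $K\coloneqq\det\Lambda\le n$. A
\emph{random head with spectrum $\Lambda$} has key matrix
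$W=\sqrt p\,\Lambda U$, where $U$ is uniformly distributed over the
$r\times p$ matrices with orthonormal rows, independently of the data. Its
inverse temperature is any $\beta\in[n^{2/d}\log n,\infty]$.
\end{definition}

The condition number of $W$ is $\lambda_1$. Its row space does not depend
on $\Lambda$. Put
\[
 b=(K/n)^{1/d},\qquad \pi_i=\EE_Uw_i,\qquad
 \mathsf B=\EE\Big(\sum_i\pi_i|X_i-X|^s\Big)^2,\qquad
 \mathsf V=\EE\sum_i\pi_i^2,
\]
where a subscript on $\EE$ or $\PP$ means that only that variable is
integrated. Then $\sigma^2\mathsf V$ is the noise covariance of two
independent heads. Let $\hat m$ be the uniform average of $H$ independent
heads. The first term of \eqref{eq:bvc} is at most
$\EE(\sum_i\bar w_i|X_i-X|^s)^2$ for every $m$. Separating the pairs $h=h'$
from the others therefore gives
\begin{equation}\label{eq:finiteH}
 \EE_{U_1,\dots,U_H}\cR(\hat m;\mu)\le\frac{1+\sigma^2}{H}
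 +\mathsf B+\sigma^2\mathsf V .
\end{equation}

We compare $W$ with a Gaussian matrix. Let $\Gamma\in\RR^{r\times p}$ have
i.i.d.\ standard normal entries. The Bartlett decomposition gives
$\Gamma=TU$, where $U$ is as above and $T$ is lower triangular and
independent of $U$, with $T_{ii}^2\sim\chi^2_{p-i+1}$ and standard normal
entries below the diagonal. Since $(p-i+1)/p\ge1/r$, there is an event
$\cG$, depending only on $T$ and of probability at least $1/2$, on which
the entries of $T/\sqrt p$ and of its inverse are bounded in terms of $r$.
The map $T\mapsto\Lambda T\Lambda^{-1}$ does not increase the absolute
value of any entry of a lower triangular matrix. With $M=\Lambda\Gamma$ we
obtain a constant $C_0\ge1$ such that, on $\cG$,
\begin{equation}\label{eq:compare}
 C_0^{-1}|Mz|\le|Wz|\le C_0|Mz|\qquad(z\in\RR^p).
\end{equation}

\subsection{Decomposition by Scale}

Let $\cT$ be the set of dyadic numbers in $[b,1]$, and let $t_0<2b$ be its
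least element. There are at most $C\ell$ of them. A \emph{$t$-cube} is a
set $t(j+[0,1)^r)$ with $j\in\mathbb Z^r$. Let $\tau$ be the least
$t\in\cT$ such that the $t$-cube containing $MX$ contains some $MX_i$, with
$\tau=\infty$ if there is none.

For $t\in\cT$ with $t>t_0$, let $E_t$ be the event that the $(t/2)$-cube
containing $MX$ contains none of $MX_2,\dots,MX_n$. Let $E_{t_0}$ be the
sure event. Then $E_t$ does not involve $X_1$, and
\[
 \{\tau=t\}\subset E_t,\qquad\{\tau=\infty\}\subset E_1 .
\]
For each $t\in\cT$ fix a maximal $t$-separated set $\mathcal N_t\subset S$
and a Borel partition of $S$ into sets $S_x\subset B(x,t)$,
$x\in\mathcal N_t$. Define
\[
 O_x=1+t^{-1}\sup_{z\in S\cap B(x,t)}|\Gamma(z-x)| .
\]
The set $S\cap B(x,t)$ is covered by $C\epsilon^{-d}$ balls of radius
$\epsilon t$ for each $\epsilon\le1$. Dudley's entropy bound and Gaussian
concentration \citep{vershynin} show that each moment of $O_x$ is bounded
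by a constant that does not depend on $x$, $t$ or $p$.

\begin{lemma}[Empty Cubes]\label{lem:empty}
For $t\in\cT$ and $x\in\mathcal N_t$,
\[
 \PP(X\in S_x,\ E_t\mid\Gamma)\le Cb^dO_x^r,
 \qquad\text{and hence}\qquad \PP(E_t)\le C(b/t)^d .
\]
\end{lemma}

\begin{proof}
For $t=t_0$ the first probability is $\mu(S_x)\le Cb^d$. Let $t>t_0$. The
set $MS_x$ lies in a box with half-sides $\lambda_jtO_x$, so it meets at
most $CKO_x^r$ of the $(t/2)$-cubes. If $MX$ falls in a given cube with
probability $u$, that cube contributes at most $u(1-u)^{n-1}\le1/n$. This
proves the first bound. For the second, take expectations and sum over the
at most $Ct^{-d}$ points of $\mathcal N_t$.
\end{proof}

Put $L=2C_0^2\sqrt r$. On $\cG\cap\{\tau=t\}$ some token satisfies
$|W(X_i-X)|\le C_0\sqrt r\,t$ by \eqref{eq:compare}, while every token with
$|M(X_i-X)|>Lt$ satisfies $|W(X_i-X)|>2C_0\sqrt r\,t$. Tokens of the second
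kind have total weight at most $ne^{-3\beta b^2}\le1/n$. Define
\[
 \pi_{i,t}=\EE_\Gamma\big[w_i\,\one\{\tau=t,\ |M(X_i-X)|\le Lt\}\big].
\]
Since $\cG$ is independent of $U$, we have
$\pi_i\le2\EE_\Gamma[w_i\one_\cG]$. Therefore
\begin{equation}\label{eq:split}
 \pi_i\le2\sum_{t\in\cT}\pi_{i,t}+2\pi_i^*,\qquad
 \sum_i\pi_i^*\le1,\qquad
 \EE\sum_i\pi_i^*\le\PP(E_1)+\frac1n\le Cb^d,
\end{equation}
where $\pi_i^*$ is the contribution to $\EE_\Gamma[w_i\one_\cG]$ of the
event that $\tau=\infty$ or $|M(X_i-X)|>L\tau$.

\subsection{False Neighbors and the Bias Theorem}

A head may select a distant token because its own neighborhood is empty and
a distant part of $S$ happens to project nearby. These two events depend on
the same matrix. The next lemma shows that their probability bounds can
nevertheless be multiplied.

\begin{lemma}[False Neighbors]\label{lem:false}
For $t\in\cT$ and $\rho>0$, let
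$Q_{t,\rho}=\sum_i\pi_{i,t}\one\{|X_i-X|>\rho\}$ and
$\eta=\min\{1,t/\rho\}^{r-d}$. Then
\[
 Q_{t,\rho}\le C\eta\quad\text{almost surely},\qquad
 \EE Q_{t,\rho}\le C\eta\,(b/t)^d .
\]
\end{lemma}

\begin{proof}
For $\rho<8t$ we have $\eta\ge c$, and the claims follow from
$Q_{t,\rho}\le\PP_\Gamma(E_t)$ and Lemma~\ref{lem:empty}. Let $\rho\ge8t$.
For $x,x'\in\mathcal N_t$ define
\[
 F_{xx'}=\{|\Gamma(x-x')|\le t(L+O_x+O_{x'})\},\qquad
 F_x=\bigcup_{x':\,|x-x'|\ge\rho/2}F_{xx'} .
\]
Suppose that $X\in S_x$, $|X_i-X|>\rho$ and $|M(X_i-X)|\le Lt$. Since
$|\Gamma z|\le|Mz|$, the event $F_x$ occurs, with $x'$ determined by
$X_i\in S_{x'}$. Hence
\begin{equation}\label{eq:QF}
 Q_{t,\rho}\le\PP_\Gamma(E_t\cap F_x)\qquad\text{when }X\in S_x .
\end{equation}

Fix $x'$ with $|x-x'|\ge\rho/2\ge4t$, and put $u=(x-x')/|x-x'|$. Write
$\Gamma=\xi u^\top+\Gamma'$, where $\xi=\Gamma u$ is standard normal in
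$\RR^r$ and independent of $\Gamma'$. Define $O'_x$ like $O_x$, with
$\Gamma'$ in place of $\Gamma$. Then $O_x\le O'_x+|\xi|$. By Jensen's
inequality the moments of $O'_x$ are at most those of $O_x$, so
$Z=L+O'_x+O'_{x'}$ has bounded moments. On $F_{xx'}$ we have
$|\xi|\,|x-x'|\le t(Z+2|\xi|)$. This forces
$|\xi|\le2tZ/|x-x'|\le Z/2$, and so $O_x\le2Z$. Integrating over $\xi$ first,
\[
 \EE[O_x^r\one_{F_{xx'}}]\le C\,\EE[Z^{2r}]\Big(\frac t{|x-x'|}\Big)^r
 \le C\Big(\frac t{|x-x'|}\Big)^r .
\]
At most $C(2^j\rho/t)^d$ points $x'$ lie within distance $2^j\rho$ of $x$.
Since $r>d$, summing over $j\ge0$ gives $\EE[O_x^r\one_{F_x}]\le C\eta$.

As $O_x\ge1$, the first claim follows from \eqref{eq:QF}. For the second,
\eqref{eq:QF} and Lemma~\ref{lem:empty} give
$\EE Q_{t,\rho}\le Cb^d\sum_x\EE[O_x^r\one_{F_x}]\le C\eta(b/t)^d$.
\end{proof}

\begin{theorem}[Ensemble Bias]\label{thm:bias}
For every spectrum in Definition~\ref{def:random},
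$\mathsf B\le C\ell^4b^{2\bs}$. If $d>2$ and $r\ne d+s$, then
$\mathsf B\le Cb^{2\bs}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:false} gives $\|Q_{t,\rho}\|_{L^2}\le C\eta(b/t)^{d/2}$.
Write $|X_i-X|^s=\int_0^1s\rho^{s-1}\one\{|X_i-X|>\rho\}\,d\rho$. By
\eqref{eq:split} and Minkowski's inequality,
\[
 \mathsf B^{1/2}\le C\sum_{t\in\cT}(b/t)^{d/2}
 \int_0^1\rho^{s-1}\min\{1,t/\rho\}^{r-d}\,d\rho+Cb^{d/2}.
\]
The integral is at most $Ct^{\bs}$, with an extra factor $\ell$ if $r-d=s$.
The sum $\sum_t(b/t)^{d/2}t^{\bs}$ is at most $Cb^{\bs}$, with an extra
factor $\ell$ if $\bs=d/2$. The latter cannot happen when $d>2$. Finally,
$b^{d/2}\le b^{\bs}$.
\end{proof}

%% ==========================================================
\section{The Decorrelation Theorem}\label{sec:decor}
%% ==========================================================

The bias bound depends on the spectrum only through its determinant $K$.
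The covariance depends on how $K$ is distributed among the singular values.

\subsection{A Covariance Bound for Any Spectrum}

For $t\in\cT$ and $u>0$ define
\[
 \psi_t(u)=\prod_{j=1}^r\min\Big\{1,\frac t{\lambda_ju}\Big\}.
\]
This function is nonincreasing and satisfies $\psi_t(u/2)\le2^r\psi_t(u)$.
Since the rows of $M$ are independent and Gaussian,
\begin{equation}\label{eq:smallball}
 \PP(|Mz|\le3Lt)\le C\psi_t(|z|).
\end{equation}

\begin{lemma}[Covariance at One Scale]\label{lem:cov}
For $t\in\cT$ and dyadic $\rho_0\le1$,
\[
 \EE\sum_i\pi_{i,t}^2\one\{|X_i-X|\le\rho_0\}
 \le CKt^{-d}\sum_{\delta\le\rho\le\rho_0}
 \rho\,\psi_t(\rho)\,\delta^{d-1}\psi_t(\delta),
\]
where $\delta$ and $\rho$ run over dyadic numbers.
\end{lemma}

\begin{proof}
Condition on $X=x$ and on $X_2,\dots,X_n$. Let $\mu_\rho$ be the law of
$X_1-x$ restricted to the annulus $\rho/2<|z|\le\rho$. Define an operator
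$\mathcal A$ from square-integrable functions of $\Gamma$ to
$L^2(\mu_\rho)$ by
\[
 (\mathcal Af)(z)=\EE_\Gamma\big[f(\Gamma)\one\{|Mz|\le Lt\}\big].
\]
The event $E_t$ does not involve $X_1$, and
$\pi_{1,t}\le(\mathcal A\one_{E_t})(X_1-x)$.

The operator $\mathcal A\mathcal A^*$ has the symmetric kernel
$\PP(|Mz|\le Lt,\ |Mz'|\le Lt)$. Write $z'=\theta z+z^\perp$ with
$z^\perp\perp z$, so that $|\theta|\le2$. On the event in question
$|Mz^\perp|\le3Lt$, and $Mz^\perp$ is independent of $Mz$. By
\eqref{eq:smallball} the kernel is at most
$C\psi_t(\rho)\psi_t(|z^\perp|)$.

For $\delta\le\rho$, the tube $\{z':|z'|\le\rho,\ |z^\perp|\le\delta\}$ is
covered by $C\rho/\delta$ balls of radius $2\delta$. Its mass is thus at
most $C\rho\delta^{d-1}$, and its axis is a null set because $d>1$. Schur's
test gives
\[
 \|\mathcal A\|^2=\|\mathcal A\mathcal A^*\|
 \le C\rho\,\psi_t(\rho)\sum_{\delta\le\rho}\delta^{d-1}\psi_t(\delta).
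\]
The annulus contributes at most $\|\mathcal A\|^2\,\PP_\Gamma(E_t)$ to
$\EE_{X_1}\pi_{1,t}^2$. Sum over the annuli, remove the conditioning, and
multiply by $n$, using exchangeability of the tokens. The claim follows
from $n\PP(E_t)\le CKt^{-d}$.
\end{proof}

\subsection{The Effect of Stretching}

\begin{theorem}[Decorrelation by Stretching]\label{thm:decor}
\leavevmode
\begin{enumerate}
\item[(a)] Let $j$ be an integer with $1\le j<d/2$, and let
$\Lambda=\diag(K^{1/j}I_j,\,I_{r-j})$. Then
\[
 \frac cK\le\mathsf V\le C\Big(\frac1K+\frac Kn\Big).
\]
\item[(b)] Let $\Lambda=\diag(\kappa_1I_q,\,\kappa_2,\,I_{r-q-1})$ with
$1\le\kappa_2\le\kappa_1$. Then
\[
 \mathsf V\le C\Big(\ell^4\kappa_1^{-q}\kappa_2^{2q+1-d}+\frac Kn\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mathsf V_t=\EE\sum_i\pi_{i,t}^2$. By \eqref{eq:split},
\begin{equation}\label{eq:Vsum}
 \mathsf V^{1/2}\le2\sum_{t\in\cT}\mathsf V_t^{1/2}+C(K/n)^{1/2}.
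\end{equation}

\emph{Upper bound in (a).} Here $\psi_t(u)\le(t/u)^j/K$ and $d>2j\ge j+1$.
By Lemma~\ref{lem:cov}, tokens within distance $t_0$ of $X$ contribute to
$\mathsf V_t$ at most
\[
 \frac CKt^{2j-d}\sum_{\delta\le\rho\le t_0}\rho^{1-j}\delta^{d-1-j}
 \le\frac CK(t_0/t)^{d-2j}.
\]
Every other token has $\pi_{i,t}\le C(t/t_0)^j/K$ by \eqref{eq:smallball}.
Since $\EE\sum_i\pi_{i,t}\le\PP(E_t)\le C(t_0/t)^d$, these tokens contribute
at most $CK^{-1}(t_0/t)^{d-j}$. The sum in \eqref{eq:Vsum} is therefore
dominated by a geometric series, and is at most $CK^{-1/2}$.

\emph{Lower bound in (a).} By \eqref{eq:split} and Lemma~\ref{lem:false},
for $J\ge1$,
\[
 \EE\sum_i\pi_i\one\{|X_i-X|>Jb\}
 \le C\sum_{l\ge0}2^{-ld}\min\{1,2^{l+1}/J\}^{r-d}+CK/n .
\]
Choose a constant $J$ for which the first term is at most $1/4$. If the
second is also at most $1/4$, the Cauchy-Schwarz inequality gives
$1/4\le\mathsf V\,n\,\PP(|X_1-X|\le Jb)\le CK\mathsf V$. Otherwise $K\ge cn$,
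and $\mathsf V\ge1/n\ge c/K$.

\emph{Part (b).} For every $\theta\in[0,1]$ we have
$\psi_t(u)\le(t/(\kappa_1u))^q(t/(\kappa_2u))^\theta$. Use
$\theta=d-2q-\gamma=\min\{1,d-2q\}$ at $u=\rho$, and $\theta=\gamma$ at
$u=\delta$. This gives
\[
 \rho\,\psi_t(\rho)\,\delta^{d-1}\psi_t(\delta)
 \le t^d\kappa_1^{-2q}\kappa_2^{2q-d}\,(\delta/\rho)^{d-1-q-\gamma}.
\]
The last exponent equals $q$ if $\gamma>0$ and $d-1-q$ if $\gamma=0$, so it
is nonnegative.

Let $\delta_0$ be the largest dyadic number not exceeding $t/\lambda_1$.
Then $\delta_0\ge1/(2n^2)$ and $\psi_t=1$ on $(0,\delta_0]$. In
Lemma~\ref{lem:cov} with $\rho_0=1$, the terms with $\delta<\delta_0$
therefore form geometric series, whose total is at most $C$ times that of
the terms with $\delta=\delta_0$. There are at most $C\ell^2$ terms with
$\delta\ge\delta_0$. As $K=\kappa_1^q\kappa_2$, we obtain
$\mathsf V_t\le C\ell^2\kappa_1^{-q}\kappa_2^{2q+1-d}$. Now apply
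\eqref{eq:Vsum}.
\end{proof}

\begin{corollary}[Principal Angles Do Not Determine the Risk]\label{cor:angles}
Let $d>2$, $r>d+s$ and $H\le n$. Draw $U_1,\dots,U_H$ independently, and
form two uniformly weighted layers from them. The first has spectrum $I_r$.
The second has the spectrum of Theorem~\ref{thm:decor}(a) with $K=H$. The
two layers have the same key subspaces. For every $\mu\in\cD(d,A)$, the
expected risk of the first is at least $c$, and that of the second is at
most
\[
 C\big\{H^{-1}+(H/n)^{2s/d}\big\}.
\]
\end{corollary}

\begin{proof}
By Jensen's inequality the expected noise term in \eqref{eq:bvc} is at
least $\sigma^2\mathsf V$. For the first layer, apply
Theorem~\ref{thm:decor}(a) with $K=1$. For the second, combine
\eqref{eq:finiteH} with Theorems~\ref{thm:bias} and~\ref{thm:decor}(a).
\end{proof}

\begin{remark}[Heads in the role of neighbors]
The last bound is the usual one for regression with $H$ nearest neighbors.
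It gives the minimax rate at $H\asymp n^{2s/(2s+d)}$, although each hard
head returns a single noisy label and the layer recalls every stored label.
\end{remark}

%% ==========================================================
\section{The Limits of Head Diversity}\label{sec:lower}
%% ==========================================================

We now bound the risk of every layer from below. Let $d>1$, put
$k=\lceil d\rceil\ge2$ and $\omega=d-k+1\in(0,1]$, and assume $p\ge2k+1$.
In this section constants depend only on $(d,s,\sigma,p)$.

\subsection{The Distance to the Selected Token}

For a given head, draw an index $I$ with probabilities $w_i$ and put
$\Delta=|X_I-X|$. Write $\PP_h$ for the resulting law under head $h$, and
put $\bar\PP=\sum_h\alpha_h\PP_h$, with expectation $\bar\EE$.

\begin{lemma}[Far Tokens Cost Bias, Near Tokens Cost Variance]\label{lem:tests}
For every layer, every $b\in(0,1]$ and every bounded $f\ge0$ for which the
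denominator below is positive,
\begin{align}
 \cR(\hat m;\mu)&\ge c\,b^{2s}\,\bar\PP(\Delta\ge b)^2,\label{eq:lowbias}\\
 \cR(\hat m;\mu)&\ge\sigma^2\,\EE\sum_i\bar w_i^2
 \ge\frac{\sigma^2\,(\bar\EE f(\Delta))^2}{n\,\EE f(|X_1-X|)^2}.\label{eq:lowvar}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:lowvar} follows from \eqref{eq:bvc} and
Cauchy-Schwarz. For \eqref{eq:lowbias}, take the random function
$m(x)=\frac12b^s\cos(\xi^\top x/b+\vartheta)$, with $\xi$ uniform on the unit
ball and $\vartheta$ independent and uniform on $[0,2\pi]$. It satisfies
Assumption~\ref{ass}(b). The characteristic function of $\xi$ is bounded
away from one outside the open unit ball, so
\[
 \EE\big[m(x)(m(x)-m(z))\big]
 =\tfrac18b^{2s}\big(1-\EE\cos(\xi^\top(x-z)/b)\big)
 \ge c\,b^{2s}\one\{|x-z|\ge b\}.
\]
The weights do not depend on $m$. Hence
\[
 c\,b^{2s}\,\bar\PP(\Delta\ge b)
 \le\EE\Big[m(X)\Big(m(X)-\sum_i\bar w_im(X_i)\Big)\Big]
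 \le b^s\,\cR(\hat m;\mu)^{1/2}.\qedhere
\]
\end{proof}

\subsection{One Design That Is Hard for Every Head}

Let $W\ne0$ have singular values $\lambda_1\ge\lambda_2\ge\cdots$, padded
with zeros. Define
\begin{equation}\label{eq:axes}
 a_j=\min\{1,t/\lambda_j\}\quad(j\le k),\qquad
 \phi(a)=a_1\cdots a_{k-1}a_k^\omega,
\end{equation}
where $t>0$ is chosen, by continuity, so that $n\phi(a)=1$. Then
$1/n\le a_1\le\dots\le a_k\le1$. These numbers are the semi-axes of the
region in which the head expects to find one token. We write $a\wedge\rho$
for the vector with entries $\min\{a_j,\rho\}$.

\begin{lemma}[The Hard Design]\label{lem:design}
There are constants $A_0,n_0$ and a law $\mu_*\in\cD(d,A_0)$ such that, for
$n\ge n_0$, every hard head with $W\ne0$ has the following properties.
\begin{enumerate}
\item[(a)] $\PP(\Delta\ge ca_k)\ge c$.
\item[(b)] If $\rank W\le k$, then $\PP(\Delta\ge c)\ge ca_k^{k-d}$.
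\item[(c)] Either $\PP(\Delta\ge c)\ge c$, or
\begin{equation}\label{eq:local}
 \EE\sum_iw_i^2\ge c\qquad\text{and}\qquad
 \PP(\Delta\le C\rho)\ge c\,n\,\phi(a\wedge\rho)\quad\text{for all }\rho>0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\nu$ be the symmetric Cantor measure on $[0,1]$
with contraction ratio $2^{-1/\omega}$, which is Lebesgue measure if
$\omega=1$. It is $\omega$-regular. Call its support $\cC$. Fix a small
$\epsilon=\epsilon(k)>0$ and a finite $\epsilon$-net, in operator norm, of
the $p\times k$ matrices with orthonormal columns. For each $F$ in the net
and each $\theta\in\{0,1\}$, form the \emph{sheet}
\[
 P_{F,\theta}=\big\{F(u,\ \theta u_1+\zeta)+o_{F,\theta}:\
 u\in[-4,4]^{k-1},\ \zeta\in\cC\big\},\qquad|o_{F,\theta}|\le\epsilon .
\]
Give it the law obtained by taking $u$ uniform and, independently,
$\zeta\sim\nu$. Since $p>2k$, generic offsets $o_{F,\theta}$ make the
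$k$-planes containing the sheets pairwise disjoint. Distinct sheets are then
at distance at least some $c_*>0$. Let $\mu_*$ be the equal mixture of the
sheets. It is $d$-regular. Shrinking it to diameter one multiplies $\Delta$
by a constant and does not change the selection of a hard head, so we work
with the unscaled law.

\emph{Coordinates.} Let $y(x)=(y_1(x),\dots,y_k(x))$ be the coordinates of
$x$ along the first $k$ right singular vectors of $W$, and put
$y'=(y_1,\dots,y_{k-1})$. Choose $F$ in the net within $\epsilon$ of this
frame, and write $P_\theta=P_{F,\theta}$. On $P_\theta$, the map
$(u,\zeta)\mapsto y$ is affine, with coefficients within $O(\epsilon)$ of
those of $(u,\theta u_1+\zeta)$. For small $\epsilon$ this has three
consequences.
\begin{itemize}
\item In the coordinates $(y',\zeta)$, the restriction of $\mu_*$ to
$P_\theta$ is comparable to $dy'\,\nu(d\zeta)$ on a set lying between
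$[-3,3]^{k-1}\times\cC$ and $[-5,5]^{k-1}\times\cC$.
\item On $P_\theta$ we have $\zeta=g_\theta(y)$, where $g_\theta$ is affine
on $\RR^k$ with coefficients within $O(\epsilon)$ of those of
$y_k-\theta y_1$.
\item $|z-x|\le2|y(z)-y(x)|$ for $x,z\in P_0$.
\end{itemize}
Call $x\in P_0$ \emph{central} if $y'(x)\in[-2,2]^{k-1}$. Central points have
mass at least $c$.

\emph{Masses.} For central $x$, let $G_\theta(x,\rho)$ be the set of
$z\in P_\theta$ such that
\[
 |y_j(z)-y_j(x)|\le a_j\wedge\rho\quad(j<k),\qquad
 |g_\theta(y(z))-g_\theta(y(x))|\le2(a_k\wedge\rho).
\]
Regularity of $\nu$ gives
\begin{equation}\label{eq:masslow}
 \mu_*(G_0(x,\rho))\ge c\,\phi(a\wedge\rho),\qquad
 \mu_*(G_1(x,1))\ge\frac cn\ \text{ if }\dist(g_1(y(x)),\cC)\le a_k .
\end{equation}
On $G_\theta(x,\rho)$ we also have $|y_k(z)-y_k(x)|\le C(a_k\wedge\rho)$.
Since $\lambda_ja_j\le t$, the first $k$ singular directions contribute at
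most $Ct$ to $|W(z-x)|$. If $\theta=0$, then $|z-x|\le C(a_k\wedge\rho)$, so
the other directions contribute at most $\lambda_k|z-x|\le Ct$. For a
suitable constant $C_1$, the set
\[
 N(x)=\{z:|W(z-x)|\le C_1t\}
\]
therefore contains $G_0(x,\rho)$, and it contains $G_1(x,1)$ if
$\rank W\le k$.

Conversely, a point $z\in N(x)\cap P_0$ satisfies $|y_j(z)-y_j(x)|\le Ca_j$
for all $j\le k$. Its $\zeta$-coordinate differs from that of $x$ by at most
$C\min\{a_k,|z-x|\}$. Thus, for $0<\eta\le1$,
\begin{equation}\label{eq:massup}
 \mu_*(N(x)\cap P_0)\le\frac Cn,\qquad
 \mu_*\big(N(x)\cap P_0\cap B(x,\eta a_k)\big)\le\frac{C\eta^\omega}n .
\end{equation}

We also use an elementary fact. If $G$ and $G'$ are disjoint,
$\mu_*(G')\le C/n$ and $n\ge n_0$, then
\begin{equation}\label{eq:hit}
 \PP(\text{some }X_i\in G,\ \text{no }X_i\in G')\ge c\min\{1,n\mu_*(G)\}.
\end{equation}
Indeed, the second event has probability at least $c$. Conditionally on it,
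the $X_i$ are independent, and each falls in $G$ with probability at least
$\mu_*(G)$.

\emph{Proof of (a).} Let the query $x$ be central. By \eqref{eq:masslow},
with probability at least some $c_1>0$ a token falls in $N(x)$, and then the
selected token lies in $N(x)$. For $\eta<c_*$ the ball $B(x,\eta a_k)$ meets
no other sheet. By \eqref{eq:massup},
$\PP(\Delta\ge\eta a_k\mid X=x)\ge c_1-C\eta^\omega$. Take $\eta$ to be a
small constant.

\emph{Proof of (b).} Let $x$ be central with
$\dist(g_1(y(x)),\cC)\le a_k$. Apply \eqref{eq:hit} with $G=G_1(x,1)$ and
$G'=N(x)\cap P_0$. With probability at least $c$ the selected token lies
outside $P_0$, so that $\Delta\ge c_*$.

It remains to bound the mass of these $x$. On $P_0$, the function $g_1(y)$
is affine in $(y',\zeta)$, with coefficients within $O(\epsilon)$ of those
of $\zeta-y_1$. As $y_1$ runs over $[-2,2]$ with the other coordinates
fixed, it covers $[-\frac12,\frac32]$ at speed at most two. The
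$(a_k/2)$-neighborhood of $\cC$ lies in this interval. By regularity of
$\nu$, it has length at least $ca_k^{1-\omega}=ca_k^{k-d}$. This proves (b).

\emph{Proof of (c).} Call a central point $x$ \emph{crowded} if
$\mu_*(N(x)\setminus P_0)\ge1/n$. At a crowded point, \eqref{eq:hit} with
$G=N(x)\setminus P_0$ and $G'=N(x)\cap P_0$ shows that $\Delta\ge c_*$ with
probability at least $c$. If crowded points carry half of the central mass,
the first alternative holds.

Otherwise, consider the central points that are not crowded. They have mass
at least $c$ and satisfy $c/n\le\mu_*(N(x))\le C/n$. With probability at
least $c$, exactly one token falls in $N(x)$, and then $\sum_iw_i^2=1$.
Finally, \eqref{eq:hit} with $G=G_0(x,\rho)$ and $G'=N(x)\setminus G$ shows
that the selected token lies in $G_0(x,\rho)\subset B(x,C\rho)$ with
probability at least $cn\phi(a\wedge\rho)$.
\end{proof}

\subsection{The Lower Bound}

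\begin{theorem}[Limits of Diversity]\label{thm:lower}
Let $\hat m\in\cL(H,r,\kappa)$ and $\cR=\cR(\hat m;\mu_*)$. If $r\le d$, then
$\cR\ge c$. If $r>d$, then $\cR\ge c/H$ and, for every $K\in[1,n]$,
\begin{equation}\label{eq:lower}
 \cR\ge c\min\Big\{(K/n)^{2\bs/d},\
 \max\Big(\frac1K,\frac{v(K)}\ell\Big)\Big\}.
\end{equation}
If $d=2$, the term $1/K$ may be replaced by $\log(2K)/K$. For
$\kappa=\infty$, the design can be chosen so that $c$ and $A_0$ do not
depend on $p$.
\end{theorem}

\begin{proof}
All the claimed bounds follow from $\cR\ge c$ whenever that holds. Since
$\cR\ge\sigma^2/n$, we may assume $n\ge n_0$.

Call a head \emph{lost} if $\PP_h(\Delta\ge c_2)\ge c_2$, where $c_2$ is a
sufficiently small constant. A head with $W=0$ has uniform weights and is
lost. A head that is not lost satisfies \eqref{eq:local}. If lost heads
carry weight at least $1/3$, then $\cR\ge c$ by \eqref{eq:lowbias}. When
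$r\le d$, every head is lost by Lemma~\ref{lem:design}(b): either $r=k=d$,
or $r<k$ and $a_k=1$. This proves the first claim.

Now let $r>d$, so that $r\ge k$, and assume that the heads that are not
lost carry weight at least $2/3$. Keeping only their diagonal terms in
\eqref{eq:bvc} gives $\cR\ge c\sum_{h\text{ not lost}}\alpha_h^2\ge c/H$.

Put $b=(K/n)^{1/d}$. Call a head that is not lost \emph{wide} if $a_k>b$,
and \emph{narrow} otherwise. Suppose that wide heads carry weight at least
$1/3$. Then Lemma~\ref{lem:design}(a) and \eqref{eq:lowbias} give
$\cR\ge cb^{2s}$. If $r=k$, part (b) likewise gives $\cR\ge cb^{2(r-d)}$. If
$r>k$, then $\bs=s$. In both cases $\cR\ge cb^{2\bs}$, as required.

It remains to treat the case in which narrow heads carry weight at least
$1/3$. Taking $\rho=b$ in \eqref{eq:local} and $f(u)=\one\{u\le Cb\}$ in
\eqref{eq:lowvar} gives $\cR\ge c/K$.

Next take $f(u)=\max\{u,1/n\}^{-d/2}$, for which
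$\EE f(|X_1-X|)^2\le C\ell$. For a narrow head, apply \eqref{eq:local} at
that head's own scale $\rho=a_{q+1}\ge1/n$. Since
$\phi(a\wedge\rho)=a_1\cdots a_q\,\rho^{d-q}$, we get
\[
 \frac{(\EE_hf(\Delta))^2}{n}\ge c\,n\,(a_1\cdots a_q)^2a_{q+1}^{d-2q}
 =c\,na_k^d\,\chi^2\varrho^{\,d-2q},
\]
where $\chi=\prod_{j\le q}(a_j/a_k)$ and $\varrho=a_{q+1}/a_k\le1$. As
$q+1<k$, we have $1=n\phi(a)\le na_k^d\chi\varrho$. The right-hand side
above is therefore at least
$c\chi\varrho^{\,d-2q-1}\ge c\chi\varrho^\gamma$.

The same inequality and $a_k\le b$ give $\chi\varrho\ge1/K$. The bound on
the condition number gives $a_j/a_k\ge1/\kappa$, so $\chi\ge\kappa^{-q}$ and
$\varrho\ge1/\kappa$. Consequently
\[
 \chi\varrho^\gamma\ge\frac1K,\qquad
 \chi\varrho^\gamma=\chi^{1-\gamma}(\chi\varrho)^\gamma
 \ge\kappa^{-q(1-\gamma)}K^{-\gamma},\qquad
 \chi\varrho^\gamma\ge\kappa^{-q-\gamma}.
\]
Thus $\EE_hf(\Delta)\ge c\sqrt{n\,v(K)}$ for every narrow head, and
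\eqref{eq:lowvar} yields $\cR\ge cv(K)/\ell$. This proves \eqref{eq:lower}.

Let $d=2$. A narrow head has $a_1=1/(na_2)\ge b/K$. It follows that
$n\phi(a\wedge\rho)\ge\rho/b$ for $b/K\le\rho\le b$. Take
$f(u)=\sum_\rho\rho^{-1}\one\{u\le C\rho\}$, where $\rho$ runs over the
$J\asymp\log(2K)$ numbers $2^{-j}b$ in this range. Then
$\bar\EE f(\Delta)\ge cJ/b$, and
\[
 \EE f(|X_1-X|)^2\le C\sum_{\rho,\rho'}
 \frac{\min\{\rho,\rho'\}^2}{\rho\rho'}\le CJ .
\]
Now \eqref{eq:lowvar} gives $\cR\ge cJ/K$.

Finally, for $\kappa=\infty$, build $\mu_*$ in a subspace of dimension
$2k+1$ and apply the argument to the restrictions of the $W_h$ to that
subspace. Only the bound $\rank W_h\le r$ is needed.
\end{proof}

\begin{remark}[Dimension at most one]\label{rem:line}
For $d\le1$, take a $d$-regular law on a line segment. Each head either
vanishes along the segment and has uniform weights, or selects the Euclidean
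nearest neighbor. One of the two types carries half the weight, so
$\cR\ge c$ by Lemma~\ref{lem:tests}.
\end{remark}

%% ==========================================================
\section{Optimal Architecture: The Scaling Law}\label{sec:law}
%% ==========================================================

\subsection{The Law}

With the exponents \eqref{eq:exponents}, define for $r>d$
\begin{equation}\label{eq:Psi}
 \Psi=\max\Big\{n^{-\frac{2\bs}{2\bs+d}},\quad
 \big(n^\gamma\kappa^{q(1-\gamma)}\big)^{-\frac{2\bs}{2\bs+d\gamma}},\quad
 \kappa^{-q-\gamma}\Big\}.
\end{equation}

\begin{theorem}[Scaling Law for Head Diversity]\label{thm:law}
Let $d>1$, $0<s\le\min\{1,d/2\}$, $p\ge2\lceil d\rceil+1$ and $A\ge A_0$. The
following hold for all $n\ge2$, $H\ge1$, $1\le r\le p$ and
$\kappa\in[1,\infty]$.
\begin{enumerate}
\item[(i)] If $r\le d$, then $R^*\asymp1$.
\item[(ii)] If $r>d$, then
\[
 c\Big(\frac1H+\frac\Psi\ell\Big)\le R^*(n,H,r,\kappa)
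 \le C\Big(\frac1H+\ell^4\Psi\Big).
\]
\item[(iii)] If $r>d>2$, $r\ne d+s$ and
$\kappa^q\ge\min\{H,n^{2\bs/(2\bs+d)}\}$, then
\[
 R^*(n,H,r,\kappa)\asymp\frac1H+n^{-2\bs/(2\bs+d)} .
\]
\end{enumerate}
The upper bounds are attained in expectation by random heads whose law does
not depend on $\mu$. Their constants depend only on $(d,s,r,A,\sigma)$. The
constants in the lower bounds, and $A_0$, depend only on $(d,s,\sigma,p)$,
and not on $p$ when $\kappa=\infty$.
\end{theorem}

\begin{proof}
Every layer has risk at most $1+\sigma^2$, so (i) follows from
Theorem~\ref{thm:lower}.

For (ii), note that $v$ is continuous and nonincreasing with $v(1)=1$. Hence
there is $K^*\in[1,n]$ with $(K^*/n)^{2\bs/d}=v(K^*)$. The common value is
the largest of the three values obtained by equating $(K/n)^{2\bs/d}$ with
each term of \eqref{eq:v}, and this is $\Psi$. Theorem~\ref{thm:lower} with
$K=K^*$ gives the lower bound.

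For the upper bound, put $K_{\max}=\kappa^{q+1}$ if $\gamma>0$ and
$K_{\max}=\kappa^q$ if $\gamma=0$. The function $v$ is constant beyond
$K_{\max}$. Thus $K=\min\{K^*,K_{\max}\}$ satisfies $v(K)=\Psi$ and
$K/n\le(K/n)^{2\bs/d}\le\Psi$. In Theorem~\ref{thm:decor}(b) choose
\[
 (\kappa_1,\kappa_2)=
 \begin{cases}
 (K,\ K)&\text{if }q=0,\\
 (K^{1/q},\ 1)&\text{if }q\ge1\text{ and }K\le\kappa^q,\\
 (\kappa,\ K/\kappa^q)&\text{if }q\ge1\text{ and }K>\kappa^q .
 \end{cases}
\]
In each case $\det\Lambda=K$ and the condition number is at most $\kappa$.
In the first and third cases $\gamma=d-2q-1>0$. Hence
$\kappa_1^{-q}\kappa_2^{2q+1-d}\le v(K)$ in all three. Inequality
\eqref{eq:finiteH} and Theorems~\ref{thm:bias} and~\ref{thm:decor}(b) bound
the expected risk by $C(1/H+\ell^4\Psi)$. For each $\mu$, some realization
of the heads does at least as well.

For (iii), the lower bound follows from Theorem~\ref{thm:lower} with
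$K=n^{2\bs/(2\bs+d)}$. For the upper bound take
$K=\min\{H,n^{2\bs/(2\bs+d)}\}$ and $j=q$ in Theorem~\ref{thm:decor}(a), and
use \eqref{eq:finiteH} with the second part of Theorem~\ref{thm:bias}.
\end{proof}

\begin{remark}[Optimal head diversity]
Let $d\ge2$ be an integer. Then $\bs=s$, and $\gamma$ equals one for even
$d$ and zero for odd $d$. Formula \eqref{eq:Psi} becomes
\[
 \Psi=\max\big\{n^{-2s/(2s+d)},\ \kappa^{-\lfloor d/2\rfloor}\big\}.
\]
Up to logarithms, at most $\kappa^{\lfloor d/2\rfloor}$ heads are useful in
the worst case, however their subspaces are arranged. When this limit is
the binding one, it is reached by stretching $\lfloor d/2\rfloor$ random
directions in each head. The middle term of \eqref{eq:Psi} can dominate only
when $d$ lies strictly between an odd integer and the next even one.
\end{remark}

\subsection{The Head-Dimension Trade-off}

\begin{corollary}[Critical Dimension and Optimal Allocation]\label{cor:arch}
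Let $s\in(0,1]$, $\kappa=\infty$ and $p\ge2\lceil d\rceil+1$, and let $A$ be
large enough in terms of $d$.
\begin{enumerate}
\item[(a)] There are architectures with $R^*=O(n^{-2s/(2s+d)})$ if and only
if $d>2$.
\item[(b)] Let $d>2$ and $r^*=\lfloor d+s\rfloor+1$. Under a budget $Hr\le D$
with $D\ge r^*$, the choice $(H,r)=(\lfloor D/r^*\rfloor,r^*)$ gives
\[
 R^*\asymp\frac1D+n^{-2s/(2s+d)} .
\]
This is optimal up to a constant independent of $n$, $D$ and $p$. Indeed,
every choice with $r\le d$ has $R^*\ge c$, and every choice with $r>d$ has
$R^*\ge c\{r/D+n^{-2\bs/(2\bs+d)}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) follows from Theorems~\ref{thm:law}(iii) and~\ref{thm:lower}, and it
gives sufficiency in (a). For necessity, Remark~\ref{rem:line} covers
$d\le1$. Theorem~\ref{thm:lower} holds for all $s\le1$, and $\bs\le s$. For
$1<d<2$ it shows that every architecture has
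\[
 R^*\ge c\,\ell^{-1}n^{-2s(d-1)/(2s+d(d-1))},
\]
which is polynomially larger than $n^{-2s/(2s+d)}$. For $d=2$, the choice
$K=n^{s/(s+1)}\ell^{1/(s+1)}$ gives $R^*\ge c(\ell/n)^{s/(s+1)}$.
\end{proof}

\begin{remark}[The same law without a recall constraint]
Allow arbitrary temperatures $\beta_h$ in \eqref{eq:head}, but require the
layer to work at an unknown input scale. That is, take the supremum of the
risk over all dilations $X\mapsto\lambda X$, $X_i\mapsto\lambda X_i$ with
$\lambda\ge1$, keeping the labels and the target value unchanged. As
$\lambda\to\infty$ the weights converge to those of the hard layer, so our
lower bounds apply by dominated convergence. Hard layers are unaffected by
dilation, so our upper bounds apply too. Theorem~\ref{thm:law} is therefore
also the law for NW ensembles that must be robust to scale.
\end{remark}

%% ==========================================================
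\section{Discussion and Open Problems}
%% ==========================================================

\subsection{Summary}

For averaging layers with exact recall, diversity among individually
inconsistent heads can produce a minimax-optimal estimator, and in the
worst case over designs this is possible precisely above intrinsic dimension
two. Each architectural parameter has its own role. The head dimension
controls false neighbors. The condition number limits how far heads can
disagree. The number of heads determines how much of that disagreement is
averaged. The optimal head dimension is set by the data, and any further
width is best spent on more heads.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Logarithms and constants:} Theorem~\ref{thm:law}(ii) leaves a
polylogarithmic gap, and the case $d=2$ shows that some logarithms are real.
For finite $\kappa$, our lower-bound constants also depend on the ambient
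dimension.

\item \textbf{Higher smoothness:} Our upper bounds need
$s\le\min\{1,d/2\}$. The range $d/2<s\le1$ for $d<2$ is open, as is $s>1$ on
smooth designs.

\item \textbf{Signed weights and depth:} We treat one layer with convex
aggregation. Negative output weights or further layers may combine recall
and denoising with fewer heads.

\item \textbf{Training:} We do not know whether gradient descent finds key
matrices with the anisotropic spectra that the law requires.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Amsel et~al.(2024)]{amsel}
N.~Amsel, G.~Yehudai and J.~Bruna. On the benefits of rank in attention
layers. arXiv:2407.16153, 2024.

\bibitem[Arnould et~al.(2023)]{arnould}
L.~Arnould, C.~Boyer and E.~Scornet. Is interpolation benign for random
forest regression? In \emph{AISTATS}, 2023.

\bibitem[Bara\'nski et~al.(2020)]{baranski}
K.~Bara\'nski, Y.~Gutman and A.~\'Spiewak. A probabilistic Takens theorem.
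\emph{Nonlinearity}, 33, 2020.

\bibitem[Belkin et~al.(2018)]{bhm}
M.~Belkin, D.~Hsu and P.~Mitra. Overfitting or perfect fitting? Risk bounds
for classification and regression rules that interpolate. In
\emph{NeurIPS}, 2018.

\bibitem[Belkin et~al.(2019)]{brt}
M.~Belkin, A.~Rakhlin and A.~B. Tsybakov. Does data interpolation contradict
statistical optimality? In \emph{AISTATS}, 2019.

\bibitem[Biau et~al.(2010)]{biau}
G.~Biau, F.~C\'erou and A.~Guyader. On the rate of convergence of the bagged
nearest neighbor estimate. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[Breiman(2001)]{breiman}
L.~Breiman. Random forests. \emph{Machine Learning}, 45, 2001.

\bibitem[Cannings and Samworth(2017)]{cannings}
T.~I. Cannings and R.~J. Samworth. Random-projection ensemble
classification. \emph{J. R. Stat. Soc. B}, 79, 2017.

\bibitem[Ching et~al.(2026)]{ching}
M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood and R.~J. Samworth.
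Efficient and minimax optimal in-context nonparametric regression with
transformers. arXiv:2601.15014, 2026.

\bibitem[C\'ordoba(1977)]{cordoba}
A.~C\'ordoba. The Kakeya maximal function and the spherical summation
multipliers. \emph{Amer. J. Math.}, 99, 1977.

\bibitem[Falconer(1988)]{falconer}
K.~J. Falconer. The Hausdorff dimension of self-affine fractals.
\emph{Math. Proc. Cambridge Philos. Soc.}, 103, 1988.

\bibitem[Fokou\'e(2026)]{fokoue}
E.~Fokou\'e. Multi-head attention as ensemble Nadaraya-Watson estimation:
variance reduction, decorrelation, and optimal head diversity.
arXiv:2605.20271, 2026.

\bibitem[Kim et~al.(2024)]{kim}
J.~Kim, T.~Nakamaki and T.~Suzuki. Transformers are minimax optimal
nonparametric in-context learners. In \emph{NeurIPS}, 2024.

\bibitem[Kpotufe(2011)]{kpotufe}
S.~Kpotufe. $k$-NN regression adapts to local intrinsic dimension. In
\emph{NeurIPS}, 2011.

\bibitem[Lin and Jeon(2006)]{linjeon}
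Y.~Lin and Y.~Jeon. Random forests and adaptive nearest neighbors.
\emph{J. Amer. Statist. Assoc.}, 101, 2006.

\bibitem[Sauer et~al.(1991)]{sauer}
T.~Sauer, J.~A. Yorke and M.~Casdagli. Embedology. \emph{J. Stat. Phys.},
65, 1991.

\bibitem[Shen et~al.(2025)]{shen}
Z.~Shen, A.~Hsu, R.~Lai and W.~Liao. Understanding in-context learning on
structured manifolds: bridging attention to kernel methods. Preprint, 2025.

\bibitem[Stone(1982)]{stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric
regression. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et~al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.

\bibitem[Wang and Scott(2022)]{wangscott}
Y.~Wang and C.~Scott. Consistent interpolating ensembles via the
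manifold-Hilbert kernel. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
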